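# A Short Proof That Latent Perfect Maps Need Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independence model that has no directed acyclic perfect map can sometimes be given one by adding latent variables. De Waal proved that this may fail even when the model is probabilistic and satisfies Pearl's necessary conditions for DAG-isomorphism. We give a short, self-contained proof of this result. Our example places four variables on the corners of a square and lets each corner separate its two neighbours. In a latent perfect map every corner would have another corner as a descendant, which acyclicity forbids. Pearl's conditions hold for trivial reasons, and a strictly positive binary distribution with this independence model is obtained by slightly perturbing products of three independent signs.

## 1 Introduction

Through d-separation, a directed acyclic graph (DAG) specifies a list of independence statements. It is a perfect map for an independence model if this list is exactly the model. Pearl [4] gave conditions that every model with a perfect map must satisfy. They are not sufficient, and one may try to close the gap by allowing latent vertices in the graph and comparing only the statements about the original variables.

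De Waal [9] showed that a gap remains. He found a model that satisfies Pearl's conditions and has no latent perfect map, together with a probability distribution that has this model. His proof uses four lemmas that cut and join paths, and shows that a certain path would need infinitely many converging nodes. Checking Pearl's conditions, and checking a table of sixteen probabilities, is left to the reader. Such examples can now also be recognised through the ancestral graphs of Richardson and Spirtes [5] or the characterisation of graphical independence models by Sadeghi [6], but these routes rest on a substantial theory of mixed graphs.

In this paper we prove de Waal's results directly from the definitions. We choose a symmetric example, in which every variable separates two others that are marginally dependent. It then suffices to look at a variable that has no descendants among the others, and at one path without converging nodes. No new paths are constructed and there is no induction. The symmetry also lets us verify Pearl's conditions and the distribution by hand.

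The ingredients are known. Our graphical lemma is an elementary case of the connection between minimal separators and ancestors, for which we refer to Spirtes, Meek and Richardson [8] and to Claassen and Heskes [1, Lemma 2]. The latter authors combine this connection with acyclicity to infer causal relations, and theirs is the earlier reasoning closest to ours. Our model appears among the Gaussian models of Lněnička and Matúš [3], and is the relation $\mathcal L_{37}$ of Drton and Xiao [2, Example 4.2]. That it has a strictly positive binary representation also follows from the classification of Šimeček [7, Theorem 2]. Symmetric binary variables, which we use for our own representation, are a familiar device [10]. What we add is the observation that this model makes the whole proof immediate. None of the cited results is assumed below.

Section 2 fixes the terminology and lists Pearl's conditions. Section 3 recalls marginals and latent perfect maps. The proofs are in Section 4, and Section 5 concludes.

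## 2 Preliminaries

This section collects the definitions that we need, in the notation of [9].

### 2.1 Formal and probabilistic independence models

Let $V$ be a finite set of variables. We write $XY$ for the union of two subsets of $V$, and identify a variable with the set containing only that variable.

**Definition 2.1** *An* independence model *on $V$ is a set $\mathcal I$ of triplets $(X,Y|Z)$ of pairwise disjoint subsets of $V$. We write $\mathcal I(X,Y|Z)$ if the triplet belongs to $\mathcal I$. The statement is* trivial *if $X$ or $Y$ is empty.*

A distribution $P$ of finite-valued variables $V$ defines the model $\mathcal I_P$, in which $\mathcal I_P(X,Y|Z)$ means that $X$ and $Y$ are conditionally independent given $Z$.

### 2.2 Graphical independence models

A *path* in a DAG is a finite sequence of distinct vertices in which consecutive vertices are joined by an arc of either direction. It is *descending* if all its arcs point forwards. A vertex $y\neq x$ is a *descendant* of $x$ if a descending path leads from $x$ to $y$. An inner vertex of a path is a *converging node* if both its arcs on the path point towards it.

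**Definition 2.2** *A set $Z$* blocks *a path if the path has*

- *a non-converging inner vertex that lies in $Z$, or*
- *a converging node that is not in $Z$ and has no descendant in $Z$.*

*For a DAG $G$ and pairwise disjoint sets of vertices, $\mathcal I_G(X,Y|Z)$ means that $Z$ blocks every path between $X$ and $Y$. We then say that $Z$* d-separates *$X$ and $Y$.*

In particular, the empty set blocks precisely the paths that have a converging node.

### 2.3 Conditions for DAG-isomorphism

A DAG $G$ on $V$ is a *perfect map*, or *P-map*, for $\mathcal I$ if $\mathcal I_G=\mathcal I$. A model with a P-map is a *DAG-isomorph*. Pearl's necessary conditions for DAG-isomorphism [4, Section 3.3] are the following. Capitals denote sets, lower-case letters denote single variables, and different letters within one condition are disjoint.

- **C1** (symmetry): $\mathcal I(X,Y|Z)\Rightarrow\mathcal I(Y,X|Z)$
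- **C2** (decomposition): $\mathcal I(X,YW|Z)\Rightarrow\mathcal I(X,Y|Z)\wedge\mathcal I(X,W|Z)$
- **C3** (weak union): $\mathcal I(X,YW|Z)\Rightarrow\mathcal I(X,Y|ZW)$
- **C4** (contraction): $\mathcal I(X,Y|Z)\wedge\mathcal I(X,W|ZY)\Rightarrow\mathcal I(X,YW|Z)$
- **C5** (intersection): $\mathcal I(X,Y|ZW)\wedge\mathcal I(X,W|ZY)\Rightarrow\mathcal I(X,YW|Z)$
- **C6** (composition): $\mathcal I(X,Y|Z)\wedge\mathcal I(X,W|Z)\Rightarrow\mathcal I(X,YW|Z)$
- **C7** (weak transitivity): $\mathcal I(X,Y|Z)\wedge\mathcal I(X,Y|Zw)\Rightarrow\mathcal I(X,w|Z)\vee\mathcal I(w,Y|Z)$
- **C8** (chordality): $\mathcal I(x,y|zw)\wedge\mathcal I(z,w|xy)\Rightarrow\mathcal I(x,y|z)\vee\mathcal I(x,y|w)$

## 3 Marginals and latent perfect maps

Following [9], the *marginal* of an independence model on a subset of its variables consists of the statements that involve only those variables.

**Definition 3.1** *A* latent P-map *of a model $\mathcal I$ on $V$ is a DAG $\overline G$ on a finite set $\overline V\supseteq V$ such that the marginal of $\mathcal I_{\overline G}$ on $V$ equals $\mathcal I$.*

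Taking $\overline V=V$ shows that every P-map is a latent P-map.

**Definition 3.2** *A distribution $P$ on $V$ is a* P-DAG-isomorph marginal *if it is the marginal of a distribution $\overline P$ on a finite set $\overline V\supseteq V$ for which $\mathcal I_{\overline P}$ has a P-map.*

Conditional independence between subsets of $V$ depends only on the marginal distribution on $V$. The P-map in Definition 3.2 is therefore a latent P-map of $\mathcal I_P$.

## 4 Non-existence of a latent perfect map

We first prove the main theorem of [9], which is Theorem 4.1 there as well.

**Theorem 4.1** *Some independence model on four variables satisfies C1–C8 and has no latent P-map, and hence no P-map.*

The proof uses the following model.

**Definition 4.2** *Place $V_0,V_1,V_2,V_3$ in cyclic order on the corners of a square, with indices taken modulo 4. The model $\mathcal I^{\square}$ consists of the trivial statements, the four statements*

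$$\mathcal I^{\square}(V_{i-1},V_{i+1}\,|\,V_i),\qquad i=0,1,2,3,$$

*and their symmetric counterparts.*

We need one fact about paths.

**Lemma 4.3** *In a DAG, let $s$ be a path between $x$ and $y$ without converging nodes. If $Z$ blocks $s$, then some $z\in Z$ lies on $s$ and has $x$ or $y$ as a descendant.*

**Proof.** Only the first kind of blocking is possible, so some $z\in Z$ is an inner vertex of $s$. At least one of its two arcs on $s$ points away from $z$. Follow $s$ in that direction. The first arc pointing back would create a converging node, so we descend all the way to $x$ or $y$. □

**Proof of Theorem 4.1.** Suppose that $\overline G$ is a latent P-map of $\mathcal I^{\square}$. Since $\overline G$ is acyclic, some corner $V_i$ has no other corner as a descendant. The empty set does not d-separate $V_{i-1}$ and $V_{i+1}$, so they are joined by a path without converging nodes. This path is blocked by $V_i$. By Lemma 4.3, $V_{i-1}$ or $V_{i+1}$ is a descendant of $V_i$, a contradiction.

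It remains to check Pearl's conditions. C1 holds by definition. If one of the sets $X,Y,W$ occurring in C2–C7 is empty, the conclusion follows from trivial statements or repeats a premise. In all other cases the premises cannot hold:

- The premises of C2–C6 would make one variable independent of two different variables. In $\mathcal I^{\square}$, a variable is only ever independent of the opposite corner.
- The premises of C7 and C8 would include a non-trivial statement whose conditioning set does not have exactly one element. There is no such statement in $\mathcal I^{\square}$. □

We now turn to the probabilistic version, Theorem 4.7 of [9].

**Theorem 4.4** *There is a strictly positive distribution $P$ of four binary variables with $\mathcal I_P=\mathcal I^{\square}$. This distribution is not a P-DAG-isomorph marginal.*

**Proof.** In this proof, juxtaposition denotes multiplication. Let $R,S,T$ be independent random variables with values $\pm1$ and with means $0,\frac12,\frac12$, respectively. Let $P_0$ be the distribution of

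$$(V_0,V_1,V_2,V_3)=(R,\ RS,\ RST,\ RT).$$

Every corner $z$ is uniformly distributed and independent of $(S,T)$. Its two neighbours are $zS$ and $zT$, and the opposite corner is $zST$. We determine when two corners $x,y$ are independent given a set $Z$ of other corners.

- *$Z$ is empty.* Both $x$ and $y$ have mean $0$, while $xy\in\{S,T,ST\}$ has mean $\frac12$ or $\frac14$. So they are dependent.
- *$Z=\{z\}$.* Given $z$, the other corners are $S$, $T$ and $ST$, up to a known sign. Here $S$ and $T$ are independent, while $\operatorname{Cov}(S,ST)=\operatorname{Cov}(T,ST)=\frac12-\frac18\neq0$. So $x$ and $y$ are independent given $z$ exactly when they are the two neighbours of $z$.
- *$Z$ has two elements.* The support of $P_0$ consists of all eight sign vectors with product $1$. Given $Z$, the variable $x$ is therefore non-constant and equals $y$ up to a known sign. So they are dependent.

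To remove the zeros of $P_0$, put

$$P(v_0,v_1,v_2,v_3)=P_0(v_0,v_1,v_2,v_3)-\varepsilon\,v_0v_1v_2v_3 .$$

The last term vanishes when summed over any one coordinate. For small $\varepsilon>0$, then, $P$ is a strictly positive distribution with the same three-variable marginals as $P_0$. The first two cases are thus unchanged, and the dependences in the third case persist for small $\varepsilon$ by continuity.

Finally, a non-trivial statement $\mathcal I_P(X,Y|Z)$ implies $\mathcal I_P(x,y|Z)$ for all $x\in X$ and $y\in Y$. Each such $x$ is then opposite to each such $y$, so $X$ and $Y$ are single variables. Hence $\mathcal I_P=\mathcal I^{\square}$. This model has no latent P-map, so by the remark after Definition 3.2, $P$ is not a P-DAG-isomorph marginal. □

Both theorems are now proved. For comparison, we show that Lemma 4.3 also gives a short argument for the example used in [9].

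**Proposition 4.5** *Let $\mathcal I^*$ be the model on $\{B,C,D,E\}$ whose only non-trivial statements, up to symmetry, are $\mathcal I^*(B,E|CD)$, $\mathcal I^*(C,E|\varnothing)$ and $\mathcal I^*(C,D|B)$. Then $\mathcal I^*$ has no latent P-map.*

**Proof.** Call two distinct vertices of a DAG *linked* if a path without converging nodes joins them. Equivalently, both can be reached from one vertex by descending paths, possibly of length zero. Indeed, a linking path descends from one of its vertices to both ends. Conversely, two such descending paths give a linking path when cut at the last vertex of the first that lies on the second.

In a latent P-map of $\mathcal I^*$, the pairs $B,E$ and $C,D$ are linked, but the pair $C,E$ is not. Hence $C$ is not a descendant of $B$, and $E$ is not a descendant of $D$.

A path linking $C$ and $D$ is blocked by $B$, so Lemma 4.3 makes $D$ a descendant of $B$. A path linking $B$ and $E$ is blocked by $CD$, and it avoids $C$ because $C$ and $E$ are not linked. So Lemma 4.3 makes $B$ a descendant of $D$. This contradicts acyclicity. □

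## 5 Conclusions

We have reproved that Pearl's conditions do not guarantee a latent perfect map, even for the independence model of a strictly positive distribution of four binary variables. The obstruction is that an acyclic graph always leaves some observed variable without observed descendants, and such a variable cannot by itself separate two marginally dependent observed variables.

Our graphical arguments never use that $\overline V$ is finite. In [9] the outcome is described as a need for infinitely many latent variables. With d-separation defined through finite paths, as it is there and here, infinitely many latent variables do not suffice either, for $\mathcal I^{\square}$ or for $\mathcal I^*$.

## References

[1] T. Claassen and T. Heskes. 2011. A Logical Characterization of Constraint-Based Causal Discovery, in *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*. arXiv:1202.3711.

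[2] M. Drton and H. Xiao. 2010. Smoothness of Gaussian Conditional Independence Models, in *Algebraic Methods in Statistics and Probability II*, Contemporary Mathematics 516. arXiv:0910.5447.

[3] R. Lněnička and F. Matúš. 2007. On Gaussian Conditional Independence Structures, *Kybernetika*, 43(3): 327–342.

[4] J. Pearl. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann.

[5] T. Richardson and P. Spirtes. 2002. Ancestral Graph Markov Models, *Annals of Statistics*, 30(4): 962–1030.

[6] K. Sadeghi. 2017. Faithfulness of Probability Distributions and Graphs, *Journal of Machine Learning Research*, 18. arXiv:1701.08366.

[7] P. Šimeček. 2027. Conditional-Independence Structures of Four Binary Variables. arXiv:2612.43101.

[8] P. Spirtes, C. Meek and T. Richardson. 1999. An Algorithm for Causal Inference in the Presence of Latent Variables and Selection Bias, in *Computation, Causation, and Discovery*, C. Glymour and G.F. Cooper (eds), AAAI Press, 211–252.

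[9] P.R. de Waal. 2008. *Marginals of DAG-Isomorphic Independence Models*, Technical Report UU-CS-2008-050, Utrecht University.

[10] N. Wermuth, G.M. Marchetti and D.R. Cox. 2009. Triangular Systems for Symmetric Binary Variables, *Electronic Journal of Statistics*, 3: 932–955.
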